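# Fast value iteration without concavity or linear constraints: almost linear time for tame and for smooth deterministic dynamic programming problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Legendre-Fenchel duality gives linear-time value iteration for certain concave problems with linear constraints. We show that in any fixed state dimension $N$, almost the same speed is attainable with neither property.

First, let the constraint set be compact and the return Hölder continuous, and let both be tame (for example, semialgebraic). On a grid of $n$ cells, the Bellman operator is then computed, up to discretization error, by a max-plus network with $O(n\log^{N+1}n)$ edges. The network does not depend on the continuation value.

Second, let the return and the law of motion be smooth on a box, with a compact semialgebraic control set. Suppose that $\beta\kappa^2<1$, where $\beta$ is the discount factor and $\kappa$ is the Lipschitz constant of the law of motion in the state. Then the value function and a policy can be computed to accuracy $\epsilon$ in $O(\epsilon^{-N/2-\alpha})$ operations, for every $\alpha>0$ and any fixed number of controls.

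We work in a real-number model in which a fixed tame function is evaluated at unit cost.

**KEYWORDS** Dynamic programming; Bellman operator; Legendre-Fenchel transform; o-minimal structure; Yomdin-Gromov parametrization

## 1. Introduction

The idea of avoiding the maximization in the Bellman equation by a transform goes back to Bellman and Karush [5]. Carpio and Kamihigashi [9] combined it with Lucet's algorithm [21] to obtain 'fast value iteration'. On a grid of $n$ points, an iteration of their method costs $O(n)$ operations, whereas grid search costs $n^2$. The method requires a concave return that depends only on the control, and a special linear law of motion. They left open both error estimates and algorithms for nonlinear constraints.

Kolarijani, Max and Mohajerin Esfahani [19,20] extended the conjugate approach to input-affine dynamics and supplied error bounds. Their operator replaces the continuation value by its envelope, so it has a duality gap when concavity fails. Other fast methods rely on monotone policies [2,16] or on returns that separate across coordinates [12,18]. Max-plus methods [13] need no concavity. They represent the value function by quadratics, of which order $\epsilon^{-N/2}$ are needed for accuracy $\epsilon$ [15], but they propagate these by a matrix that is dense in general.

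Here we show that almost linear time requires no concavity, linearity, monotonicity or separability. We prove two results in fixed dimension $N$.

**Tame problems.** Suppose that the graph of the constraint correspondence is compact, that the return is Hölder continuous, and that both are definable in an o-minimal structure. This allows any finite formula built from polynomials, powers, exponentials, logarithms and maxima. Then a grid approximation of the Bellman operator is computed by a fixed network of $O(n\log^{N+1}n)$ additions and comparisons (Theorem 4.1). The resulting iteration satisfies an error bound of the same form as grid search (Theorem 6.1).

**Smooth problems.** Suppose that the data are smooth and the control set is fixed, compact and semialgebraic. Then the maximization can be carried out with error $O(h^2)$ on a grid of mesh $h$, still in almost linear time (Theorem 5.1). Under the condition $\beta\kappa^2<1$, this solves the infinite-horizon problem to accuracy $\epsilon$ in $O(\epsilon^{-N/2-\alpha})$ operations (Theorem 6.2). With $M$ controls, a search over states and controls at the corresponding mesh $\sqrt\epsilon$ examines $\epsilon^{-(N+M)/2}$ pairs. Thus the controls disappear from the exponent.

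To our knowledge, neither bound was previously known for these classes.

Both algorithms descend a tree of cubes in the state space and shorten the list of relevant choices on the way. This plan comes from fast Radon and butterfly transforms [7,8]. The closest precedents for Theorem 4.1 are the rounding schemes of da Fonseca and Mount [14] for half-spaces and of Aiger et al. [3] for explicitly parametrized surfaces.

Our main new step is to use the Yomdin-Gromov lemma to give the choices new coordinates on each cube. In these coordinates the rescaled problem varies smoothly, however singular or degenerate it was originally. For smooth problems, a Legendre-Fenchel transform in the new coordinates then selects the choices to keep.

Sections 2 and 3 collect the tools and assumptions. Sections 4 and 5 treat a single maximization step, and Section 6 iterates it. Section 7 gives examples and a lower bound, and Section 8 discusses what remains open.

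## 2. Preliminaries I: tame geometry and conjugates

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. Let $\mathcal Q_i$ be the set of closed dyadic cubes of side $2^{-i}$ in $[0,1]^N$, and let $x_Q$ be the centre of a cube $Q$. Throughout,
$$h=2^{-K},\qquad n=h^{-N},\qquad K\ge1 .$$
Constants, including those implicit in $O(\cdot)$, may depend on the problem and on $\alpha$, but not on $h$.

Fix an o-minimal expansion of the real field, and call a set or function *tame* if it is definable in this structure [11]. The semialgebraic sets form the smallest example. The structure $\mathbb R_{\mathrm{an},\exp}$ also contains the exponential function and the restrictions of analytic functions to compact boxes.

Anything defined from tame objects by Boolean operations and real quantifiers is tame. Examples are the maximum of a continuous tame function over a compact fibre, the lexicographically first maximizer, and the inverse of an injective tame map.

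We count operations on a real random access machine. The following cost one unit each:

- arithmetic, comparison and memory access;
- the integer part of a number of size $h^{-O(1)}$;
- evaluation of one of finitely many tame functions, fixed before $h$ is chosen;
- for smooth problems, evaluation of a derivative of the data up to a fixed order.

Evaluating a fixed semialgebraic function is an algebraic computation of bounded size, so in that case the third convention is the usual one in computational geometry. For larger structures it is an assumption. We use that assumption only to count the cost of building the network in Theorem 4.1.

A *basic cell* in $\mathbb R^d$ is a product of $d$ sets, each equal to $(0,1)$ or $\{0\}$. A continuous map from a basic cell to $\mathbb R^d$ is *cellular* if, for every $i$, its $i$th component depends only on the first $i$ variables and is strictly increasing in the $i$th. We need the following form of the lemma of Yomdin [25] and Gromov [17], which Pila and Wilkie [23] extended to o-minimal structures.

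**Lemma 2.1 (Binyamini and Novikov [6]):** *Every tame subset of $(0,1)^d$ is the union of the images of finitely many tame cellular maps of class $C^2$ with bounded first and second derivatives.*

In the next two lemmas, $S\subset\mathbb R^\ell\times\mathbb R^N\times\mathbb R^d$ is a tame set whose projection to $\mathbb R^d$ is bounded, and $S_{z,y}=\{w:(z,y,w)\in S\}$. Their proofs, and that of Lemma 2.5, are in the Appendix.

**Lemma 2.2:** *There are a constant $C$ and finitely many tame maps $\tau_i$, each from a subset of $\mathbb R^{\ell+N}$ to $(0,1)^N$, with the following property. For every $i$ and $z$ there is a nonempty family $\mathcal G_{i,z}$ of $C^2$ maps $(0,1)^N\to\mathbb R^d$, with first and second derivatives bounded by $C$, such that for all $y$,*
$$S_{z,y}=\bigcup_i\{\gamma(\tau_i(z,y)):\gamma\in\mathcal G_{i,z}\}. \tag{1}$$
*The union is over those $i$ for which $\tau_i(z,y)$ is defined.*

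**Lemma 2.3:** *Given $\delta\in(0,1]$, one can assign to any $(z,y)$, in constant time, one of $O(\delta^{-N})$ labels so that the following holds. If $(z,y)$ and $(z,y')$ have the same label, then every point of $S_{z,y}$ is within $\delta$ of a point of $S_{z,y'}$, and conversely.*

In both lemmas the constants are independent of $z$, and the exponent is independent of $d$.

We also need to approximate a conjugate using few points. A subset $A'$ of a finite set $A\subset\mathbb R^d$ is an *$\epsilon$-kernel* [1] if, in every direction, its width is at least $1-\epsilon$ times the width of $A$.

**Lemma 2.4 (Arya, da Fonseca and Mount [4]):** *Fix $d\ge2$ and $\alpha>0$. For $m$ points in $\mathbb R^d$ and $\epsilon\in(0,1/2]$, an $\epsilon$-kernel of size $O(\epsilon^{-(d-1)/2})$ can be found in time $O(m\log(1/\epsilon)+\epsilon^{-(d-1)/2-\alpha})$.*

**Lemma 2.5:** *Fix $C,\alpha>0$. Let $t_1,\dots,t_m\in(0,1)^N$, $w_1,\dots,w_m\in\mathbb R$ and $\delta\in(0,1]$. In time $O(m\log(2/\delta)+\delta^{-N-\alpha})$ one can find a set $J$ of $O(\delta^{-N})$ indices such that*
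$$\max_{j\in J}\{w_j+\rho(t_j)\}\ge\max_{1\le j\le m}\{w_j+\rho(t_j)\}-\delta^2 \tag{2}$$
*for every $C^2$ function $\rho$ on $(0,1)^N$ with $|\nabla\rho|\le C$ and $\|D^2\rho\|\le C$.*

## 3. Preliminaries II: dynamic programming

Let $\beta\in(0,1)$. Our first problem is to maximize $\sum_{t\ge0}\beta^tr(x_t,x_{t+1})$ subject to $x_{t+1}\in\Gamma(x_t)$, given $x_0\in X$. Its Bellman operator is
$$(Bv)(x)=\sup_{y\in\Gamma(x)}\{r(x,y)+\beta v(y)\}. \tag{3}$$

**Assumption 3.1:** (i) $X\subset[0,1]^N$, and $\emptyset\ne\Gamma(x)\subset X$ for all $x\in X$. (ii) The graph $E$ of $\Gamma$ is compact and tame. (iii) $r:E\to\mathbb R$ is tame, and there are $L>0$ and $\theta\in(0,1]$ such that
$$|r(e)-r(e')|\le L|e-e'|_\infty^\theta,\qquad\forall\,e,e'\in E. \tag{4}$$

If $r$ is continuous and semialgebraic, (4) holds automatically by the Łojasiewicz inequality.

Our second problem is to maximize $\sum_{t\ge0}\beta^tf(x_t,u_t)$ subject to $u_t\in U$ and $x_{t+1}=F(x_t,u_t)$. Its Bellman operator is
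$$(Bv)(x)=\sup_{u\in U}\{f(x,u)+\beta v(F(x,u))\}. \tag{5}$$

**Assumption 3.2:** (i) $X=[0,1]^N$, and $U\subset[0,1]^M$ is nonempty, compact and semialgebraic. (ii) $f$ and $F$ are $C^\infty$ on a neighbourhood of $X\times[0,1]^M$, and $F(X\times U)\subset X$. (iii) $\beta\kappa^2<1$, where $\kappa=\max_{X\times U}\|D_xF\|$.

When the next state is chosen directly, so that $F(x,u)=u$, part (iii) holds for every $\beta$.

In both problems $B$ is a monotone contraction of modulus $\beta$ on the bounded functions with the sup norm. Its fixed point is the value function $\hat v$ (see [24, Ch. 4]).

## 4. The sparse Bellman operator

In this section we work under Assumption 3.1. Let $G$ be the set of cubes in $\mathcal Q_K$ that meet $X$. Distances are measured in the maximum norm.

A *network* is a directed acyclic graph with real edge weights that has one input vertex and one output vertex for each cube in $G$. Let $\tilde r(P,P')$ be the largest weight of a path from input $P'$ to output $P$, or $-\infty$ if there is no such path. The network defines the operator
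$$(\tilde Bv)(P)=\max_{P'\in G}\{\tilde r(P,P')+\beta v(P')\},\qquad v:G\to\mathbb R. \tag{6}$$
To evaluate (6), place $\beta v$ on the inputs and sweep through the graph. This takes one addition and one comparison per edge.

**Theorem 4.1:** *Under Assumption 3.1 there is a network with $O(n\log^{N+1}n)$ edges, which can be built in $O(n\log^{N+1}n)$ operations, such that for all $P,P'\in G$:*

(a) *If $(x,y)\in E$, $x\in P$ and $y\in P'$, then $\tilde r(P,P')\ge r(x,y)-Lh^\theta$.*

(b) *If $\tilde r(P,P')>-\infty$, then there is $(x,y)\in E$ with $\operatorname{dist}(x,P)\le3h$, $y\in P'$ and $\tilde r(P,P')\le r(x,y)+Lh^\theta$.*

**Proof:** For $y\in\mathbb R^N$ and a dyadic cube $Q$ of side $a\ge h$, define the compact set
$$H_Q(y)=\{(x,r(x,y')):(x,y')\in E,\ x\in Q,\ |y'-y|_\infty\le h/2\}.$$
When it is nonempty, let $b_Q(y)$ be the maximum of its last coordinate. By (4), the rescaled set
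$$\left\{\left(\frac{x-x_Q}{a},\ \frac{w-b_Q(y)}{La^\theta}\right):(x,w)\in H_Q(y)\right\} \tag{7}$$
lies in $[-1,1]^{N+1}$.

Regard $z=(x_Q,a,La^\theta,h)$ as a vector of free real parameters. The sets (7) are then fibres of a single tame set with last factor $[-1,1]^{N+1}$. Apply Lemma 2.3 with
$$\delta=\frac{h}{(K+1)a}.$$
Suppose that $y$ and $y'$ have the same label for $Q$. Then every $(x,w)\in H_Q(y)$ has a partner $(x',w')\in H_Q(y')$, and conversely, such that
$$|x-x'|_\infty\le\frac h{K+1},\qquad \bigl|w-w'-b_Q(y)+b_Q(y')\bigr|\le\frac{Lh^\theta}{K+1}. \tag{8}$$
The second bound uses $a^{\theta-1}\le h^{\theta-1}$.

We now build the network from the root $[0,1]^N$ downwards. Each cube $Q$ receives a set of points and passes a set $Y_Q$ to its children. The root receives the centres of the cubes in $G$, which we identify with the input vertices.

The cube $Q$ discards each received $y$ with $H_Q(y)=\emptyset$, and groups the others by label. The set $Y_Q$ consists of one representative from each group. We create a vertex $(Q,y')$ for each $y'\in Y_Q$. If $y$ is represented by $y'$, we join the vertex from which $y$ was received to $(Q,y')$ by an edge of weight $b_Q(y)-b_Q(y')$.

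Finally, let $Q\in\mathcal Q_K$ and $y\in Y_Q$. We join $(Q,y)$ to every output $P$ with $\operatorname{dist}(P,Q)\le h$ by an edge of weight $b_Q(y)$.

There are $a^{-N}$ cubes of side $a$, and each has $O((Ka/h)^N)$ labels. Hence each of the $K+1$ levels has $O(nK^N)$ vertices. Out-degrees are bounded, and the grouping can be done with an array indexed by labels. This gives the stated size and construction time.

To prove (a), start at input $P'$ with the point $(x,r(x,y))$. At the root, replace this point by its partner in (8). Pass to a child cube containing the new state, and repeat. After $K+1$ replacements we reach a vertex $(Q,y')$ with $Q\in\mathcal Q_K$, and a point $(x',w')\in H_Q(y')$. If $W$ is the weight of the path so far, then (8) gives
$$|x-x'|_\infty\le h,\qquad W+w'\ge r(x,y)-Lh^\theta .$$
Thus $(Q,y')$ is joined to output $P$, by an edge of weight $b_Q(y')\ge w'$. This proves (a).

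To prove (b), take a path of maximal weight from $P'$ to $P$, and let $(Q,y')$ be its last vertex before the output. Choose a point $(x',b_Q(y'))\in H_Q(y')$ and apply (8) backwards along the path. This is possible because each cube is contained in its parent. We arrive at a point $(x,r(x,y))$ with $(x,y)\in E$ and $y\in P'$ such that
$$|x-x'|_\infty\le h,\qquad r(x,y)\ge\tilde r(P,P')-Lh^\theta .$$
Since $\operatorname{dist}(x',P)\le2h$, statement (b) follows. ∎

## 5. Smooth problems and local conjugates

We now obtain error $O(h^2)$ at almost the same cost. Let $X$ and $U$ be as in Assumption 3.2(i), and let $R(x,y,u)$ be $C^\infty$ on a neighbourhood of $X\times[0,1]^N\times[0,1]^M$. Given $y_1,\dots,y_m\in[0,1]^N$ and $c_1,\dots,c_m\in\mathbb R$, put
$$R_j(x,u)=R(x,y_j,u)+c_j,\qquad \phi(x)=\max_{1\le j\le m}\ \max_{u\in U}R_j(x,u). \tag{9}$$
The numbers $c_j$ will encode the continuation value. They are arbitrary, and we impose no nondegeneracy condition on $R$.

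**Theorem 5.1:** *Let $R$ and $U$ be as above, and let $\alpha>0$. In $O(h^{-\alpha}(m+n))$ operations one can compute lists $A_Q\subset\{1,\dots,m\}\times U$ for $Q\in\mathcal Q_K$, of total length $O(h^{-\alpha}n)$, such that*
$$\max_{(j,u)\in A_Q}R_j(x,u)\ge\phi(x)-Ch^2,\qquad\forall\,x\in Q. \tag{10}$$
*The constants do not depend on $m$, the $y_j$ or the $c_j$. The only functions evaluated are derivatives of $R$ up to a fixed order and fixed semialgebraic functions.*

**Proof:** *Reduction to polynomials.* Fix an integer $k\ge3$ with $2(2N+M)/k\le\alpha/2$. Divide each of the three unit cubes into dyadic cubes whose side is the largest power of two not exceeding $h^{2/k}$. This side is at least $h$, and we obtain $O(h^{-\alpha/2})$ products $X'\times Y'\times U'$. On each product, $R$ differs by $O(h^2)$ from its Taylor polynomial of degree $k-1$ at the centre. The coefficients of these polynomials lie in a fixed bounded set.

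For each product, consider the problem on all of $X$ defined by this polynomial, the points $y_j\in Y'$ and the control set $U\cap U'$. Skip it if it has no points or no controls. Otherwise solve it, and retain the lists of the cubes $Q\subset X'$. Every maximizer in (9) belongs to some product, so the combined lists satisfy (10).

It therefore suffices to treat a polynomial $R$ of degree less than $k$ with bounded coefficients. We must do so in $O(h^{-\alpha/2}(m+n))$ operations, with lists of total length $O(n)$, uniformly in the coefficients and in $U'$. We continue to write $U$ for $U\cap U'$. Adding a fixed multiple of $|x|^2$ to $R$ does not affect (10), so we may also assume that $R$ is convex in $x$ on $X$.

*Tiles.* Let $0\le i\le K$, and set
$$a=2^{-i},\qquad \eta=\frac{h^2}{K+1},\qquad \delta=\frac{\sqrt\eta}{a}\le1 .$$
A *tile* of level $i$ is a pair $T=(Q,D)$, where $Q\in\mathcal Q_i$ and $D\subset\mathbb R^N$ is a closed dyadic cube of side $a$, with centre $p_D$. Thus $Q$ is a set of states and $D$ is a set of shadow prices. Define
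$$U_T(y)=\{u\in U:\nabla_xR(x_Q,y,u)\in D\}.$$
Each tile that we keep carries a set $J_T$ of indices. Its *members* are the pairs $(j,u)$ with $j\in J_T$ and $u\in U_T(y_j)$. Only the indices are stored.

We maintain two properties at the end of level $i$:

(I) There are $O(a^{-N})$ tiles, and each has $|J_T|=O(\delta^{-N})$.

(II) For every $Q\in\mathcal Q_i$ and $x\in Q$, some tile $(Q,D)$ has a member with $R_j(x,u)\ge\phi(x)-(i+1)\eta$.

Each level consists of three steps.

*Step 1: refinement.* At level $0$, take the $O(1)$ tiles whose price cubes meet a fixed ball containing all the gradients, and give each of them all $m$ indices.

At a later level, each tile $(Q',D')$ of the previous level passes its indices to all tiles $(Q,D)$ with $Q\subset Q'$ and $\operatorname{dist}(D,D')\le C_0a$. Since $D_x^2R$ is bounded, we can choose $C_0$ so that, for each child $Q$, every old member is a member of one of these tiles. Each tile sends to and receives from $O(1)$ tiles.

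Delete indices with $U_T(y_j)=\emptyset$, and then tiles with no indices. Property (II) now holds with error $i\eta$.

*Step 2: removing tiles.* The *leader* of $T=(Q,D)$ is a member that maximizes $R_j(x_Q,u)$. Let $\ell_T$ be the affine function tangent at $x_Q$ to the leader's function $R_j(\cdot,u)$, and let $p_T\in D$ be its slope. By convexity and Taylor's formula, there is a constant $C_1$ such that
$$\ell_T\le\phi\ \text{ on }X,\qquad R_j(\cdot,u)\le\ell_T+C_1a^2\ \text{ on }Q\ \text{ for every member }(j,u). \tag{11}$$
Say that $T'$ *beats* $T$ if $\ell_{T'}>\ell_T+(C_1+1)a^2$ on $Q$. In this case (11) shows that all members of $T$ lie strictly below $\phi-h^2$ on $Q$. Since $i\eta\le h^2$, deleting $T$ preserves (II). This remains true if $T'$ is deleted later.

Sort the tiles into buckets according to the dyadic cube of side $a$ that contains $x_Q+p_T$. (The use of this sum is borrowed from Minty's parametrization of monotone graphs [22].) There are $O(a^{-N})$ buckets.

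Let $T=(Q,D)$ and $T'=(Q',D')$ share a bucket, and put $d=x_Q-x_{Q'}$. Then $p_{T'}-p_T=d+O(a)$. For all $x\in Q$ and $x'\in Q'$,
$$(\ell_{T'}-\ell_T)(x)+(\ell_T-\ell_{T'})(x')=(p_{T'}-p_T)\cdot(x-x')\ge|d|^2-O(a|d|+a^2). \tag{12}$$
For a suitable constant $C_2$, the right-hand side exceeds $2(C_1+1)a^2$ whenever $|d|>C_2a$. Minimizing separately over $x$ and $x'$, we see that one of the two tiles then beats the other.

Insert the tiles into their buckets one at a time. While a bucket contains two tiles with $|d|>C_2a$, delete a beaten one. The tiles that remain in a bucket have their states, and hence also their prices, within $O(a)$ of each other. There are thus $O(1)$ of them, and each insertion takes constant time. At the end, $O(a^{-N})$ tiles remain.

*Step 3: removing indices.* For a remaining tile $T$ and $u\in U_T(y)$, define
$$b_T(y)=\max_{u'\in U_T(y)}R(x_Q,y,u'),\qquad P_{y,u}(\xi)=\frac{R(x_Q+a\xi,y,u)-b_T(y)-a\,p_D\cdot\xi}{a^2}.$$
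The linear coefficients of the polynomial $P_{y,u}$ are bounded because $u\in U_T(y)$. Its higher coefficients are bounded because $a\le1$. Hence there is a constant $C_3$ with
$$|P_{y,u}(\xi)-P_{y,u}(0)|\le C_3,\qquad\forall\,\xi\in[-\tfrac12,\tfrac12]^N .$$
Moreover $\max_{u\in U_T(y)}P_{y,u}(0)=0$. It follows that any $u$ maximizing $P_{y,u}(\xi)$ over $U_T(y)$, for some such $\xi$, satisfies $P_{y,u}(0)\ge-2C_3$. Let
$$S_{T,y}=\{P_{y,u}:u\in U_T(y),\ P_{y,u}(0)\ge-2C_3\}. \tag{13}$$

Identify polynomials with their coefficient vectors. The sets (13) are uniformly bounded, and they are fibres of one semialgebraic set. The parameter $z$ consists of $x_Q$, $p_D$, $a$, the coefficients of $R$, and the centre and side of $U'$. A single application of Lemma 2.2 therefore serves all tiles, levels and polynomials.

Put $w_j=(c_j+b_T(y_j))/a^2$. For $x=x_Q+a\xi$ and every member $(j,u)$,
$$R_j(x,u)=a^2\bigl(w_j+P_{y_j,u}(\xi)\bigr)+a\,p_D\cdot\xi . \tag{14}$$
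For each map $\tau$ given by Lemma 2.2, take the indices $j\in J_T$ for which $t_j=\tau(z,y_j)$ is defined, and apply Lemma 2.5 to the pairs $(t_j,w_j)$. Choose the constant in that lemma to bound the first two derivatives of all the functions $t\mapsto\gamma(t)(\xi)$, where $\gamma$ is as in (1) and $|\xi|_\infty\le\frac12$. Replace $J_T$ by the union of the selected sets. Now (I) holds, with constants independent of the level.

To check (II), let $x=x_Q+a\xi\in Q$, and let $(j,u)$ be a member of $T$ before this step. Replacing $u$ by a better control if necessary, we may assume that it maximizes $R_j(x,\cdot)$ over $U_T(y_j)$. Then $P_{y_j,u}\in S_{T,y_j}$. By (1), $P_{y_j,u}=\gamma(t_j)$ for some $\tau$ and some $\gamma$ in the corresponding family.

Apply (2) to $\rho(t)=\gamma(t)(\xi)$. This gives a selected index $j'$ with
$$w_{j'}+\gamma(t_{j'})(\xi)\ge w_j+P_{y_j,u}(\xi)-\delta^2 .$$
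By (1) again, $\gamma(t_{j'})=P_{y_{j'},u'}$ for some $u'\in U_T(y_{j'})$. So $(j',u')$ is a member after the step, and (14) gives $R_{j'}(x,u')\ge R_j(x,u)-\eta$. This proves (II).

*Output and cost.* For $Q\in\mathcal Q_K$, let $A_Q$ consist of the leaders, found in Step 2, of the remaining tiles $(Q,D)$. There are $O(n)$ leaders in all. Each leader's function dominates its tangent $\ell_T$, so (II) and (11) give (10) with $C=C_1+1$.

Level $0$ handles $O(m)$ indices. Every later level handles $O(a^{-N}\delta^{-N})=O(nK^{N/2})$ indices. Sorting contributes a logarithmic factor. Lemma 2.5, used with exponent $\alpha/4$, contributes a further factor $h^{-\alpha/4}K^{O(1)}$. The total over all levels is $O(h^{-\alpha/2}(m+n))$, as required. ∎

The number of controls does not enter the exponent because $t_j$ has only $N$ coordinates. The control determines which map $\gamma$ is used, and Lemma 2.5 handles all these maps at once.

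## 6. Fast value iteration

### 6.1. Tame problems

As in [9], all work on the return and the constraints is done before the iteration starts.

**Algorithm 1: Fast value iteration for tame problems**

1. Build the network of Theorem 4.1.
2. Set $v_0(P)=0$ for all $P\in G$.
3. For $i=0,1,\dots$, compute $v_{i+1}=\tilde Bv_i$ by one sweep through the network.

Let $\omega(s)=\sup\{|\hat v(x)-\hat v(x')|:x,x'\in X,\ |x-x'|_\infty\le s\}$.

**Theorem 6.1:** *Under Assumption 3.1, each iteration of Algorithm 1 takes $O(n\log^{N+1}n)$ arithmetic operations and comparisons. For all $P\in G$ and $x\in P\cap X$,*
$$|v_i(P)-\hat v(x)|\le\beta^i\|\hat v\|+\frac{Lh^\theta+\omega(4h)}{1-\beta}. \tag{15}$$
*In particular, if $r$ and $\hat v$ are Lipschitz continuous, accuracy $\epsilon\le1/2$ is reached in $O(\epsilon^{-N}\log^{N+2}(1/\epsilon))$ operations.*

**Proof:** The cost follows from Theorem 4.1. Let $e_i$ be the supremum of the left-hand side of (15), so that $e_0=\|\hat v\|$. Fix $P$ and $x\in P\cap X$. By Theorem 4.1(a), for every $y\in\Gamma(x)$,
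$$v_{i+1}(P)\ge r(x,y)+\beta\hat v(y)-Lh^\theta-\beta e_i .$$
Taking the supremum over $y$ gives $v_{i+1}(P)\ge\hat v(x)-Lh^\theta-\beta e_i$.

Next, apply Theorem 4.1(b) to a maximizer in (6). We obtain $(x',y)\in E$ with $|x'-x|_\infty\le4h$ and
$$v_{i+1}(P)\le r(x',y)+\beta\hat v(y)+Lh^\theta+\beta e_i\le\hat v(x')+Lh^\theta+\beta e_i .$$
Hence $e_{i+1}\le\beta e_i+Lh^\theta+\omega(4h)$, and (15) follows. For the last statement, take $h$ of order $\epsilon$ and $i$ of order $\log(1/\epsilon)$. ∎

If $\Gamma$ is continuous, then so is $\hat v$, and $\omega(4h)\to0$ as $h\to0$.

The theorem extends to problems with a fixed finite Markov chain of exogenous shocks, provided that Assumption 3.1 holds for each shock on a common state space. One builds a network for each shock and places expected continuation values on its inputs. The proof is the same, since averaging does not increase the sup norm.

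### 6.2. Smooth problems

**Theorem 6.2:** *Let Assumption 3.2 hold, and let $\alpha>0$. For $\epsilon\in(0,1)$, one can compute in $O(\epsilon^{-N/2-\alpha})$ operations a list of quadratic functions, each marked with a control in $U$, such that:*

(a) *The maximum of the quadratics is within $\epsilon$ of $\hat v$ at every point of $X$.*

(b) *The stationary policy that uses, at each state, the control of a maximal quadratic is $\epsilon$-optimal from every initial state.*

**Proof:** Let $A$ bound the norms of $\nabla_xf$, $D_x^2f$ and $D_x^2F$ on $X\times U$. Since $\beta<1$ and $\beta\kappa^2<1$, we also have $\beta\kappa<1$. We can therefore fix $\Lambda>0$, and then $\lambda>0$, such that
$$A+\beta\kappa(\Lambda+1)\le\Lambda,\qquad A+\beta A(\Lambda+1)+\beta\kappa^2(\lambda+1)\le\lambda. \tag{16}$$
To a triple $(x_j,p_j,s_j)$ with $x_j\in X$, $|p_j|\le\Lambda$ and $s_j\in\mathbb R$, associate the quadratics
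$$\pi_j^\mu(x)=s_j+p_j\cdot(x-x_j)-\frac\mu2|x-x_j|^2,\qquad\mu\in\{\lambda,\lambda+1\}.$$
Call a finite list of such triples an *$\eta$-sketch* of a bounded function $v$ if
$$\max_j\pi_j^\lambda\le v\le\max_j\pi_j^{\lambda+1}+\eta\quad\text{on }X. \tag{17}$$
The triples $(x_Q,0,0)$ with $Q\in\mathcal Q_K$ form an $O(h^2)$-sketch of the zero function.

We claim that, if $\eta$ and $h$ are below a fixed threshold, one application of Theorem 5.1 turns an $\eta$-sketch of $v$ into a $(\beta\eta+C'h^2)$-sketch of $Bv$, where $C'$ is a constant. Define
$$\psi_{j,u}(x)=f(x,u)+\beta\pi_j^{\lambda+1}(F(x,u)).$$
These functions have the form (9), with
$$y_j=p_j+(\lambda+1)x_j,\qquad R(x,y,u)=f(x,u)+\beta\Bigl(y\cdot F(x,u)-\frac{\lambda+1}2|F(x,u)|^2\Bigr).$$
The points $y_j$ lie in a fixed box, which we rescale to the unit cube. The function $R$ does not depend on the sketch. Let $A_Q$ be the lists given by Theorem 5.1.

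Let $Q\in\mathcal Q_K$ and $x\in Q$. By (10) and the second inequality in (17), some $(j,u)\in A_Q$ satisfies
$$\psi_{j,u}(x)\ge(Bv)(x)-\beta\eta-Ch^2. \tag{18}$$
The first inequality in (17) gives
$$\psi_{j,u}(x)+\frac\beta2|F(x,u)-x_j|^2\le(Bv)(x).$$
Hence $|F(x,u)-x_j|^2\le2\eta+2Ch^2/\beta$. When $\eta$ and $h$ are small enough, it follows that
$$|F(x_Q,u)-x_j|\le\frac1{\lambda+1}. \tag{19}$$
We discard from $A_Q$ all pairs that violate (19). No pair satisfying (18) at a point of $Q$ is lost. For each remaining pair, write $\psi=\psi_{j,u}$ and output the triple $(x_Q,\nabla\psi(x_Q),\psi(x_Q))$, marked with $u$.

By (19), the vector $g=\nabla\pi_j^{\lambda+1}(F(x_Q,u))$ satisfies $|g|\le\Lambda+1$. The first inequality in (16) then gives $|\nabla\psi(x_Q)|\le\Lambda$, so the new triple is admissible. For $x\in X$, put $\Delta=F(x,u)-F(x_Q,u)$. Taylor's formula and the second inequality in (16) give
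$$
\begin{aligned}
\psi(x)-\psi(x_Q)&=f(x,u)-f(x_Q,u)+\beta g\cdot\Delta-\frac{\beta(\lambda+1)}2|\Delta|^2\\
&\ge\nabla\psi(x_Q)\cdot(x-x_Q)-\frac\lambda2|x-x_Q|^2 .
\end{aligned}
$$
Thus the quadratic $\pi^\lambda$ of the new triple satisfies
$$\pi^\lambda(x)\le\psi(x)\le f(x,u)+\beta v(F(x,u))\le(Bv)(x),\qquad\forall\,x\in X. \tag{20}$$
The Hessian of $\psi$ is bounded by a constant, so $\pi^{\lambda+1}\ge\psi-O(h^2)$ on $Q$. Together with (18) and (20), this proves the claim.

Start from the sketch of zero and iterate. The errors satisfy $\eta_{i+1}=\beta\eta_i+C'h^2$, so they are $O(h^2)$ uniformly in $i$. For small $h$ they stay below the threshold. Stop at an index $i\ge1$, of order $\log(1/h)$, with $\beta^{i-1}\|\hat v\|\le h^2$. Return the quadratics $\pi_j^{\lambda+1}$ of the sketch of $B^i0$. Their maximum is within $O(h^2)$ of $\hat v$.

Let $u$ be the control of a quadratic that is maximal at $x$. Using (20) with $v=B^{i-1}0$, we obtain
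$$f(x,u)+\beta\hat v(F(x,u))\ge\hat v(x)-O(h^2).$$
Summing this inequality along the induced path, with weights $\beta^t$, shows that the policy loses $O(h^2)$.

By Theorem 5.1, every sketch has $O(h^{-\alpha}n)$ triples, whatever the length of the preceding one. The total cost is therefore $O(h^{-N-2\alpha}\log(1/h))$. Choose $h$ of order $\sqrt\epsilon$, with a sufficiently small constant. Since $\alpha$ is arbitrary, the theorem follows. ∎

## 7. Examples and a lower bound

### 7.1. Growth with a nonconcave technology

Let $X=[0,1]^N$ describe $N$ capital stocks. Let output $Y(x)\ge0$ be any tame Hölder function, such as the maximum of several Cobb-Douglas functions with arbitrary returns to scale. With quadratic installation costs, consumption is
$$c(x,y)=Y(x)-\sum_{i=1}^N\bigl(y_i+\max\{y_i-x_i,0\}^2\bigr).$$
Take $\Gamma(x)=\{y\in X:c(x,y)\ge0\}$ and $r=c^q/q$ with $q\in(0,1)$. The constraint is nonlinear, its graph need not be convex, and marginal utility is unbounded. Assumption 3.1 holds whenever $Y$ is definable in $\mathbb R_{\mathrm{an},\exp}$, so Theorem 6.1 applies.

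### 7.2. Arbitrary smooth returns

With $U=X$ and $F(x,u)=u$, Theorem 6.2 covers every smooth return $r(x,y)$ on $X\times X$ and every discount factor. The return may be very degenerate. For example, let $N=2$ and
$$r(x,y)=-(x_2-y_2-x_1y_1)^2 .$$
When $v=0$, the number of grid pairs within $h^2$ of optimality is of order $n^{3/2}$. Discarding clearly suboptimal pairs therefore cannot by itself give almost linear time. Step 3 in the proof of Theorem 5.1 removes choices that are nearly optimal but redundant.

### 7.3. Low-order bounds are not enough

The following observation uses a standard adversary argument, in the spirit of Chow and Tsitsiklis [10].

**Proposition 7.1:** *Let $\Gamma(x)=X=[0,1]^N$ and $k\ge1$. Consider a deterministic algorithm that accesses $r$ only through values and derivatives at points. Suppose that it approximates $\hat v$ uniformly within $\epsilon$ for every smooth $r$ whose partial derivatives of order at most $k$ are bounded by $1$. Then it makes $\Omega(\epsilon^{-2N/k})$ queries in the worst case, as $\epsilon\to0$.*

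**Proof:** The set $X\times X$ contains $\Omega(\epsilon^{-2N/k})$ disjoint open cubes of side a fixed large multiple of $\epsilon^{1/k}$. Each supports an admissible nonnegative bump function of height $3\epsilon$. Run the algorithm on $r=0$. If some cube receives no query, the algorithm returns the same answer when $r$ is the bump in that cube. But $\hat v=0$ in the first problem, while $\sup\hat v\ge3\epsilon$ in the second. ∎

Both $(k,\epsilon)=(1,h)$ and $(k,\epsilon)=(2,h^2)$ give $\Omega(n^2)$ queries. Thus a Lipschitz bound cannot replace the tame description in Theorem 6.1. Likewise, the constants in Theorem 6.2 must depend on derivatives beyond the second.

## 8. Concluding comments

We have shown that the maximization in the Bellman equation costs little more than listing the grid, for tame problems with Hölder returns and for smooth problems with a fixed semialgebraic control set. For these classes, this supplies the algorithms with nonlinear constraints and the error estimates sought in [9]. Conjugates remain useful without concavity when they are taken locally, in coordinates adapted to the problem.

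The results are asymptotic. The constants in Lemma 2.1 can be very large, and we have not implemented the algorithms. The grid still grows exponentially with $N$, and the constants deteriorate as $\beta\to1$. We also do not claim that $N/2$ is the best exponent for the value function of each individual smooth problem.

Two questions remain open. The first is the exact cost for $C^k$ data: the proof of Theorem 5.1 loses an exponent of order $1/k$, while Proposition 7.1 rules out almost linear time at accuracy $h^2$ only for $k<4$. The second concerns general stochastic problems, in which the expected continuation value may depend on more than $N$ functions of the state and the control. Our proofs do not cover that case.

## References

[1] P.K. Agarwal, S. Har-Peled, and K.R. Varadarajan, *Approximating extent measures of points*, J. ACM 51 (2004), pp. 606–635.

[2] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor, and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica 2 (1987), pp. 195–208.

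[3] D. Aiger, H. Kaplan, E. Kokiopoulou, M. Sharir, and B. Zeisl, *General techniques for approximate incidences and their application to the camera posing problem*, Proc. 35th Symposium on Computational Geometry, 2019.

[4] S. Arya, G.D. da Fonseca, and D.M. Mount, *Near-optimal ε-kernel construction and related problems*, Proc. 33rd Symposium on Computational Geometry, 2017.

[5] R. Bellman and W. Karush, *Mathematical programming and the maximum transform*, SIAM J. Appl. Math. 10 (1962), pp. 550–567.

[6] G. Binyamini and D. Novikov, *The Yomdin–Gromov algebraic lemma revisited*, Arnold Math. J. 7 (2021), pp. 419–430.

[7] M.L. Brady, *A fast discrete approximation algorithm for the Radon transform*, SIAM J. Comput. 27 (1998), pp. 107–119.

[8] E. Candès, L. Demanet, and L. Ying, *A fast butterfly algorithm for the computation of Fourier integral operators*, Multiscale Model. Simul. 7 (2009), pp. 1727–1750.

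[9] R. Carpio and T. Kamihigashi, *Fast value iteration: an application of Legendre-Fenchel duality to a class of deterministic dynamic programming problems in discrete time*, J. Difference Equ. Appl. 26 (2020), pp. 209–222.

[10] C.-S. Chow and J.N. Tsitsiklis, *The complexity of dynamic programming*, J. Complexity 5 (1989), pp. 466–488.

[11] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), pp. 497–540.

[12] P.F. Felzenszwalb and D.P. Huttenlocher, *Distance transforms of sampled functions*, Theory Comput. 8 (2012), pp. 415–428.

[13] W.H. Fleming and W.M. McEneaney, *A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering*, SIAM J. Control Optim. 38 (2000), pp. 683–710.

[14] G.D. da Fonseca and D.M. Mount, *Approximate range searching: the absolute model*, Comput. Geom. 43 (2010), pp. 434–444.

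[15] S. Gaubert, W. McEneaney, and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, Proc. 50th IEEE Conference on Decision and Control, 2011.

[16] G. Gordon and S. Qiu, *A divide and conquer algorithm for exploiting policy function monotonicity*, Quant. Econ. 9 (2018), pp. 521–540.

[17] M. Gromov, *Entropy, homology and semialgebraic geometry*, Astérisque 145–146 (1987), pp. 225–240.

[18] M. Jacobs and F. Léger, *A fast approach to optimal transport: the back-and-forth method*, Numer. Math. 146 (2020), pp. 513–544.

[19] M.A.S. Kolarijani, G.F. Max, and P. Mohajerin Esfahani, *Fast approximate dynamic programming for infinite-horizon Markov decision processes*, Advances in Neural Information Processing Systems 34, 2021.

[20] M.A.S. Kolarijani and P. Mohajerin Esfahani, *Fast approximate dynamic programming for input-affine dynamics*, arXiv:2008.10362.

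[21] Y. Lucet, *Faster than the fast Legendre transform, the linear-time Legendre transform*, Numer. Algorithms 16 (1997), pp. 171–185.

[22] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), pp. 341–346.

[23] J. Pila and A.J. Wilkie, *The rational points of a definable set*, Duke Math. J. 133 (2006), pp. 591–616.

[24] N. Stokey and R.E. Lucas Jr., *Recursive Methods in Economic Dynamics*, Harvard University Press, Cambridge, MA, 1989.

[25] Y. Yomdin, *Volume growth and entropy*, Israel J. Math. 57 (1987), pp. 285–300.

## Appendix

### A.1 Proof of Lemma 2.2

Apply a semialgebraic bijection $\mathbb R\to(0,1)$ to each coordinate of $z$ and $y$, and an affine rescaling to $w$. This changes only the constant in the statement, so we may assume that $S\subset(0,1)^{\ell+N+d}$. The maps in Lemma 2.1 have the form
$$(\sigma,t,s)\mapsto\bigl(Z_i(\sigma),\,Y_i(\sigma,t),\,W_i(\sigma,t,s)\bigr),$$
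where $\sigma$, $t$ and $s$ range independently over basic cells in $\mathbb R^\ell$, $\mathbb R^N$ and $\mathbb R^d$.

Cellular maps are injective, so $Z_i$ and $(Z_i,Y_i)$ are injective. Define $\tau_i(z,y)$ to be the $t$-component of $(Z_i,Y_i)^{-1}(z,y)$, wherever this exists.

If $z=Z_i(\sigma)$, then $\sigma$ is determined by $z$. Let $\mathcal G_{i,z}$ consist of the maps $W_i(\sigma,\cdot,s)$, as $s$ ranges over its cell. For any other $z$, the map $\tau_i(z,\cdot)$ is nowhere defined, and we let $\mathcal G_{i,z}=\{0\}$. Then (1) says exactly that $S$ is the union of the images. The derivative bounds come from Lemma 2.1.

Finally, if a coordinate of $t$ ranges over $\{0\}$, give it the value $1/2$ instead, and extend the maps to be constant in that coordinate. ∎

### A.2 Proof of Lemma 2.3

Extend each $\tau_i$ in Lemma 2.2 by the value $(-2,\dots,-2)$ outside its domain. Together these maps form a bounded tame map $\tau$ on $\mathbb R^{\ell+N}$. Apply Lemma 2.2 to the graph of $\tau$, and call the resulting maps $\sigma_k$. Their domains cover $\mathbb R^{\ell+N}$. The fibres of a graph are single points, so (1) gives a constant $C'$ such that
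$$|\tau(z,y)-\tau(z,y')|\le C'|\sigma_k(z,y)-\sigma_k(z,y')|$$
whenever the right-hand side is defined.

Let $c>0$ be a small constant. The label of $(z,y)$ consists of the least $k$ for which $\sigma_k(z,y)$ is defined, together with the cell containing $\sigma_k(z,y)$ in a grid of mesh $c\delta$. There are $O(\delta^{-N})$ labels.

Equal labels imply $|\tau(z,y)-\tau(z,y')|\le C'\sqrt N\,c\delta$. For small $c$ this is less than $1$, so the same original maps $\tau_i$ are defined at $(z,y)$ and at $(z,y')$. In (1), pair $\gamma(\tau_i(z,y))$ with $\gamma(\tau_i(z,y'))$. These points are $O(c\delta)$ apart, which is at most $\delta$ for small $c$. ∎

### A.3 Proof of Lemma 2.5

Put $\tilde w_j=w_j-\frac C2|t_j|^2$ and $C'=C(1+\sqrt N)$. We first approximate the discrete conjugate
$$g(q)=\max_j\{q\cdot t_j+\tilde w_j\},\qquad|q|\le C'.$$
An index with $\tilde w_j<\max_k\tilde w_k-C'\sqrt N$ never attains this maximum, and we discard it. The remaining points $(t_j,\tilde w_j)\in\mathbb R^{N+1}$ form a set of bounded diameter.

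Let $J$ index a $c\delta^2$-kernel of this set. Lemma 2.4 gives the required size and time. In each direction, the maximum falls by no more than the width does. Hence, for a small enough constant $c$,
$$\max_{j\in J}\{q\cdot t_j+\tilde w_j\}\ge g(q)-\delta^2,\qquad|q|\le C'. \tag{A1}$$

Now fix $\rho$ and any of the original indices $k$. Put $q=\nabla\rho(t_k)+Ct_k$, so that $|q|\le C'$. The function $\rho(t)+\frac C2|t|^2$ is convex and has gradient $q$ at $t_k$. Therefore, for every $j$,
$$w_j+\rho(t_j)-w_k-\rho(t_k)\ge(q\cdot t_j+\tilde w_j)-(q\cdot t_k+\tilde w_k).$$
By (A1), the right-hand side is at least $-\delta^2$ for some $j\in J$. This proves (2). ∎
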